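\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cA}{\mathcal{A}}
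\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Optimal spectral estimation without time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how precisely spectral quantities $\Tr(\rho\,\varphi(H))$ of an unknown Hamiltonian with $\|H\|_\op\le1$ can be measured from forward evolution alone. For every continuous $\varphi$, the optimal dimension-independent exponent is fixed by the analytic continuation of $\varphi$. Up to an arbitrarily small loss in the exponent, error $T^{-\beta}$ with $\frac12<\beta<1$ is attainable in total evolution time $T$ if and only if $\varphi$ extends to a $\beta$-H\"older holomorphic function on the lens with vertices $\pm1$ and half-angle $(2\beta-1)\pi$. The Heisenberg limit and the standard quantum limit are thus the ends of a continuum of precision limits, all of which occur. For example, estimating the Green's function $2^{-n}\Tr(z-H)^{-1}$ to error $\eps$ takes time $\widetilde\Theta(\eps^{-2\pi/(2\pi-\theta)})$, where $\theta$ is the angle that $[-1,1]$ subtends at the non-real point $z$. The lower bounds persist for $2$-local Ising Hamiltonians in a stabilizer state. In the maximally mixed state, however, constant locality removes the obstruction: every smooth $\varphi$ can then be estimated in time $\eps^{-1-o(1)}$.
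\end{abstract}

\tableofcontents

\section{Introduction}

An experiment that lets a system evolve for total time $T$ can resolve energies to precision of order $1/T$. This is the Heisenberg limit. Repeating short experiments gives only $1/\sqrt T$, the standard quantum limit. The coefficients of a many-body Hamiltonian can be learned at the faster rate~\cite{HTFS23}. For global quantities, the usual route to that rate is amplitude estimation~\cite{BHMT02,GJW25}, which requires running the unknown dynamics backwards.

\medskip
Lee and Shin~\cite{LS25} showed that constant-local Hamiltonians can be certified at the Heisenberg limit without time reversal. Their test is spectral. It uses the Bell-sampling statistic $I(t)=|2^{-n}\Tr e^{-itH}|^2$, and locality enters through the distribution of eigenvalues. Without locality, certification in normalized Frobenius norm is now known to require time $\Omega(1/\eps^2)$~\cite{ACC26,ELZ26}. These results settle one task. They do not say which spectral information forward dynamics reveals quickly, whether rates between the two limits occur, or how much locality helps in general. This leads to the following question.

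\begin{center}
\emph{How precisely can a given feature of the spectrum be measured\\ when time only runs forward?}
\end{center}

We answer it for all continuous linear statistics of the spectrum. These include the trace underlying $I(t)$, moments, partition functions, Green's functions, smoothed densities of states, and powers of Schatten norms.

\begin{problem}[Forward-only spectral estimation]\label{prob:main}
Fix a continuous function $\varphi:[-1,1]\to\C$. We are given the description of an $n$-qubit state $\rho$, and access to $e^{-itH}$ for $t\ge0$, where $H$ is an unknown traceless Hamiltonian with $\|H\|_\op\le1$. Neither inverse nor controlled evolution is provided. The task is to estimate $\Tr(\rho\,\varphi(H))$ to additive error $\eps$ with probability at least $2/3$.
\end{problem}

Let $\err(\varphi,T)$ be the infimum of the errors that can be guaranteed in total evolution time $T$ for all $n$ and $\rho$. We write $\err_{\rm tr}$ for the same quantity with $\rho=I/2^n$. We write $\err_{\rm Is}$ when $\rho$ is a stabilizer state and $H$ is promised to have the Ising form $\sum_{a<b}J_{ab}Z_aZ_b$. Both are at most $\err$. Evolution time is the only resource we count; ancillas and known operations are free.

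\subsection{Main results}

For $z\in\C\setminus[-1,1]$, let $\theta(z)\in[0,\pi)$ be the angle that $[-1,1]$ subtends at $z$. For $\beta\in(0,1)$, put
\[
\Omega_\beta=[-1,1]\cup\{z:\theta(z)\ge2\pi(1-\beta)\}.
\]
For $\beta\le\frac12$ this is just the interval. For $\beta>\frac12$ it is a lens, bounded by two circular arcs that meet the interval at $\pm1$ at angle $(2\beta-1)\pi$. For instance, $\Omega_{3/4}$ is the closed unit disk. Let $\cA_\beta$ be the class of functions on $[-1,1]$ that have an extension which is $\beta$-H\"older on $\Omega_\beta$ and holomorphic in its interior.

\begin{theorem}[Precision law for forward evolution]\label{thm:main}
Let $\varphi:[-1,1]\to\C$ be continuous and let $\beta\in(0,1)$.
\begin{enumerate}[(a)]
\item If $\varphi\in\cA_\beta$, then $\err(\varphi,T)=\tO(T^{-\beta})$.
\item If $\err_{\rm tr}(\varphi,T)=\cO(T^{-\beta})$ or $\err_{\rm Is}(\varphi,T)=\cO(T^{-\beta})$, then $\varphi\in\cA_{\beta'}$ for every $\beta'\in(0,\beta)$. This holds even if controlled forward evolution is allowed.
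\end{enumerate}
\end{theorem}

With time reversal, the corresponding criterion is just H\"older continuity on $[-1,1]$ (Remark~\ref{rem:inverse}). Without it, analyticity is needed for any polynomial improvement over the standard quantum limit. Every intermediate exponent is realized by a standard physical quantity.

\begin{corollary}[A continuum of precision limits]\label{cor:green}
Fix $z\in\C\setminus\R$ and let $\alpha=2\pi/(2\pi-\theta(z))\in(1,2)$. Estimating $2^{-n}\Tr(z-H)^{-1}$ to error $\eps$ requires total evolution time $\Omega(\eps^{-\alpha})$, and time $\tO(\eps^{-\alpha})$ suffices. At $z=i$ the exponent is $4/3$.
\end{corollary}

\begin{corollary}[The two ends of the scale]\label{cor:ends}
Let $\rho=I/2^n$.
\begin{enumerate}[(a)]
\item If $\varphi$ is entire, time $\eps^{-1-o(1)}$ suffices. This covers moments, the partition function at any fixed temperature, and $I(t)$ at any fixed $t$.
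\item If $\varphi$ fails to be real-analytic at some point of $(-1,1)$, no protocol achieves time $\cO(\eps^{-\alpha})$ with $\alpha<2$.
\item Fix $p\ge1$ and a known target $H_0$ with $\|H_0\|_\op\le1$. The $p$-th power of the normalized Schatten distance, $\|H-H_0\|_p^p$, can be estimated in time $\eps^{-1-o(1)}$ if $p$ is an even integer. For every other $p$, time $\tO(\eps^{-2})$ suffices, and $\widetilde\Omega(\eps^{-2})$ is necessary already for $H_0=0$.
\end{enumerate}
\end{corollary}

Our last result extends the phenomenon found in~\cite{LS25} from one test to all smooth statistics of the eigenvalue distribution.

\begin{theorem}[Constant locality restores the Heisenberg exponent]\label{thm:local}
Fix $k\ge1$, $\nu>0$ and $\varphi\in C^\infty[-1,1]$. If $H$ is promised to be $k$-local, then $2^{-n}\Tr\varphi(H)$ can be estimated to error $\eps$ in total forward evolution time $\cO(\eps^{-1-\nu})$, independently of $n$.
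\end{theorem}

The table lists the optimal exponent of $1/\eps$ for three examples with $\rho=I/2^n$.
\begin{center}
\begin{tabular}{lccc}
\toprule
$\varphi(x)$ & forward only & forward only, $\cO(1)$-local & with time reversal\\
\midrule
$e^{-x}$ & $1$ & $1$ & $1$\\
$1/(z-x)$, $z\notin\R$ & $2\pi/(2\pi-\theta(z))$ & $1$ & $1$\\
smooth bump & $2$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Technical overview}

Let $\mu$ be the spectral measure of $H$ in the state $\rho$, and let $G(z)=\int(z-\lambda)^{-1}d\mu(\lambda)$.

\paragraph{Two spectral probes.}
Sampling energies determines $G$ just above $[-1,1]$ to precision about $T^{-1/2}$. On the rest of the real axis, precision about $T^{-1}$ is possible. Adding a known rank-one term to $H$ creates a bound state whose energy solves $G(E)=g$ for a chosen $g$, and measuring that energy needs only forward evolution.

\paragraph{Interpolation.}
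Seen from $z$, the interval has harmonic measure $\theta(z)/\pi$ in the upper half-plane. The two probes therefore determine $G(z)$ to precision about
\[
\bigl(T^{-1/2}\bigr)^{\theta/\pi}\bigl(T^{-1}\bigr)^{1-\theta/\pi}=T^{-(1-\theta/2\pi)} .
\]
This equals $T^{-\beta}$ on $\partial\Omega_\beta$, and Cauchy's formula then gives $\int\varphi\,d\mu$.

\paragraph{Causality as holomorphy.}
For the converse, we take a diagonal Hamiltonian built from independent random energies with density $w$. The final state of a forward-only protocol is holomorphic in the lower half-plane as a function of each energy. Perturb $w$ by $\Re F$, with $F$ holomorphic in the same half-plane. After a Hardy-space projection, the contributions of different energies to the change in the output are exactly orthogonal. Their squares, rather than their magnitudes, add up. Roughly, the perturbation is invisible whenever $|F|^2\lesssim w/T$ on the whole real line.

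\paragraph{Mass outside the spectrum.}
A nonzero $F$ cannot vanish outside $[-1,1]$, so this condition appears useless for bounded Hamiltonians. However, a Cauchy background of mass about $1/T$ can be added to $w$ undetected. The condition then becomes $|F|\lesssim T^{-1/2}$ on the interval and $|F|\lesssim T^{-1}$ off it. These are precisely the precisions of the two probes. Choosing $F$ to be a wave packet turns any estimation protocol into exponential decay of a Fourier transform associated with $\varphi$, and hence into an analytic continuation.

\paragraph{Local Hamiltonians.}
We first learn a coarse approximation $H'$ and expand $\Tr\varphi(H)$ around it. Hypercontractivity bounds the remainder. The remaining terms are polynomials in $H-H'$, which the general algorithm estimates almost at the Heisenberg limit.

\subsection{Related work and our contributions}

\paragraph{Certification.}
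Gao et al.~\cite{GJW25} gave optimal certification protocols using inverse and controlled evolution. For constant locality, Lee and Shin~\cite{LS25} and Bluhm et al.~\cite{BCE26} dispensed with both, building on the Bell-sampling analysis of Sinha and Tong~\cite{ST25}. Our use of hypercontractivity in Theorem~\ref{thm:local} follows~\cite{LS25,BCE26}. The coarse learning step is due to~\cite{Esc24,ADE24}.

\paragraph{Lower bounds without inverses.}
Tang and Wright~\cite{TW25} proved that estimating the normalized trace of a unitary takes $\Omega(1/\eps^2)$ discrete forward queries in large dimension. Allen et al.~\cite{ACC26} and Escudero Guti\'errez, Lee and Zur~\cite{ELZ26} proved continuous-time lower bounds by comparing the zero Hamiltonian with a random diagonal one. Allen et al.\ also determined the cost of intolerant certification in Schatten $p$-norms for $p\ge2$.

These are the closest earlier works. We take from them the use of independent diagonal entries, and from~\cite{ACC26} the idea of analyzing one entry at a time. Lemma~\ref{lem:cauchy} is a variant of their continuous-time bounds. Hiding a fraction $1/T$ of the spectrum in this way moves a bounded statistic by only $\cO(1/T)$, so it cannot by itself rule out the Heisenberg rate for Problem~\ref{prob:main}. Our new ingredient is Proposition~\ref{prop:score}, which hides much larger perturbations. There is no conflict between those works and Corollary~\ref{cor:ends}(a), since $\|H\|_F=\eps$ changes $I(t)$ by only $\cO(\eps^2)$.

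\paragraph{Forward-only algorithms.}
Shin and Tong~\cite{ShT26} read energy expectation values from engineered eigenphases at the Heisenberg limit. Wang, Carolan and Childs~\cite{WCC26} found a Grover-type advantage for a state-distinguishing problem with forward continuous-time access. Our bound-state probe is in the same spirit. It rests on the rank-one eigenvalue equation familiar from analog search~\cite{FG98,CG04}.

\paragraph{Classical tools.}
Our sampling probe is multilevel Monte Carlo~\cite{Gil08}. That Cauchy disorder averages to an imaginary potential is Lloyd's observation~\cite{Llo69}. Harmonic measure is known to govern the stability of analytic continuation; see~\cite{Tre20}. Our contribution is that it also governs the best possible quantum protocol.

\subsection{Open problems}

\paragraph{Logarithms and control rate.}
The bounds in Corollary~\ref{cor:green} differ by logarithmic factors, which we have not determined. Our protocols also use arbitrarily short pulses. It is natural to ask whether the same exponents are attainable at the large step sizes of~\cite{ShT26}.

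\paragraph{Local Hamiltonians with only a Frobenius bound.}
Theorem~\ref{thm:local} uses $\|H\|_\op\le1$. We do not know the precision law for $k$-local Hamiltonians under the weaker promise $\|H\|_F\le1$.

\section{Preliminaries}

\paragraph{Notation.}
We write $\tau(A)=2^{-n}\Tr A$, $\|A\|_p=\tau(|A|^p)^{1/p}$ and $\|A\|_F=\|A\|_2$. Inner products are conjugate-linear in the first argument. The symbols $c,C$ denote positive constants that may change from line to line. Constants never depend on $n$, $\rho$, $T$ or $\eps$. A tilde hides powers of $\log T$ or $\log(1/\eps)$.

\subsection{Access model}

A protocol is a finite adaptive sequence of known quantum operations and queries $e^{-itH}$ with $t\ge0$. It has total evolution time at most $T$ if the query durations sum to at most $T$ on every branch.

Call an operator \emph{accessible} if it has the form $K=aH\otimes\Pi+B$. Here $a\in[0,1]$ is known, $\Pi$ is a known projector on ancillas, and $B$ is a known Hermitian operator on system and ancillas.

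\begin{lemma}[Energy measurement]\label{lem:energy}
Let $K$ be accessible, $r>0$ and $p\in(0,\frac12)$. In evolution time $\cO(\log(1/p)/r)$ one can implement, to arbitrary accuracy, a measurement with the following properties. Its Kraus operators are functions of $K$. On an eigenvector of $K$, it returns the eigenvalue to within $r$ with probability at least $1-p$.
\end{lemma}

\begin{proof}
We use controlled twirling, as in~\cite{DNSM19}. For a Pauli string $P$, put $C_P=I\otimes\Pi+P\otimes(I-\Pi)$. Since $H$ is traceless,
\[
4^{-n}\sum_PC_P(H\otimes I)C_P=H\otimes\Pi .
\]
The Lie--Trotter formula therefore implements $e^{-itK}$ in forward evolution time $at$, with error tending to zero uniformly over $\|H\|_\op\le1$. The operator $K\otimes\ket1\!\bra1$ is also accessible, so the same holds for controlled-$e^{-itK}$. Now take the median of $\cO(\log(1/p))$ runs of phase estimation~\cite{CEMM98} on the same register.
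\end{proof}

We call $r$ the \emph{resolution}. The implementation error costs no evolution time and will be ignored. Successive measurements of this kind behave as if an eigenvalue were first sampled and then estimated independently each time.

\subsection{The strip coordinate}

The map $z=\tanh(u/2)$, with inverse $u(z)=\log\frac{1+z}{1-z}$, sends the strip $|\Im u|<\pi$ conformally onto the plane slit along the real rays $|x|\ge1$. The real axis goes to $(-1,1)$, and the lines $\Im u=\pm\pi$ go to the rays. We have $|\Im u(z)|=\pi-\theta(z)$. Thus for $\beta>\frac12$, the set $\Omega_\beta\setminus\{\pm1\}$ corresponds to $|\Im u|\le(2\beta-1)\pi$.

For $\lambda=\tanh(v/2)\in(-1,1)$, define
\begin{equation}\label{eq:kernel}
R(u,\lambda)=\coth\frac{u-v}2=z+\frac{1-z^2}{z-\lambda},
\end{equation}
and set $R(u,\pm1)=\mp1$. For a real measure $\sigma$ on $[-1,1]$, let $R_\sigma(u)=\int R(u,\lambda)\,d\sigma(\lambda)$. This function is holomorphic for $0<|\Im u|<2\pi$ and satisfies $R_\sigma(\bar u)=\overline{R_\sigma(u)}$. Direct calculation gives $R(i\pi,\lambda)=-\lambda$ and, for $u=s+iy$,
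\begin{align}
|R(u,\lambda)|&\le\max\{1,|\cot(y/2)|\} &&(0<y<2\pi),\label{eq:sup}\\
|\partial_\lambda R(u,\lambda)|&\le\frac{|1-z^2|}{(\Im z)^2}=\frac{2(\cosh s+\cos y)}{\sin^2y}&&(0<y<\pi).\label{eq:lip}
\end{align}

\subsection{Useful lemmas}

We use Hadamard's three-lines theorem: if $g$ is bounded and holomorphic on a horizontal strip, then $\log\sup_s|g(s+iy)|$ is convex in $y$.

\begin{lemma}[From a grid to a line]\label{lem:grid}
Let $g$ be holomorphic with $|g|\le M_0$ on $|\Im u|\le r$, and let $0<m\le M_0$. Suppose that $|g|\le m$ on a two-sided infinite real arithmetic progression with spacing $h\le r/(e\log(eM_0/m))$. Then $|g|\le2m$ on $\R$.
\end{lemma}

\begin{proof}
Let $M=\sup_\R|g|$, and assume $M>m$. Put $r'=r/\log(eM_0/m)$. By the three-lines theorem, $|g(s+iy)|\le M(M_0/m)^{|y|/r}\le eM$ for $|y|\le r'$. Cauchy's estimate gives $|g'|\le eM/r'$ on $\R$. Hence $M\le m+(h/2)\,eM/r'\le m+M/2$.
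\end{proof}

The next two results are needed only in Section~\ref{sec:local}.

\begin{lemma}[Quantum hypercontractivity~\cite{MO10}]\label{lem:hyper}
If $A$ is Hermitian and $k$-local, and $q\ge2$, then $\|A\|_q\le(q-1)^{k/2}\|A\|_F$.
\end{lemma}

\begin{lemma}[{Dimension-free learning; \cite{Esc24}, \cite[Theorem~4.7]{ADE24}}]\label{lem:learn}
A traceless $k$-local Hamiltonian with $\|H\|_\op\le1$ can be learned to error $\delta$ in $\|\cdot\|_F$, with probability at least $0.9$, in total forward evolution time $\exp(\cO(k^2+k\log(1/\delta)))$.
\end{lemma}

\section{A sufficient condition for fast spectral estimation}

In this section $K$ is an accessible operator with $\|K\|_\op\le1$, $\ket\Phi$ is a known unit vector, and $\mu$ is the spectral measure of $K$ in $\ket\Phi$. Problem~\ref{prob:main} is the case where $K=H\otimes I$ and $\ket\Phi$ purifies $\rho$. We assume that $T$ is large and put $L=\log T$. Each routine uses time $\tO(T)$; rescaling $T$ changes the errors by only logarithmic factors.

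\subsection{Sampling the spectrum}

\begin{proposition}[Sampling probe]\label{prop:sample}
Let $0<\beta\le\frac12$, and let $g:[-1,1]\to\C$ satisfy $|g(x)-g(y)|\le M|x-y|^\beta$. Then $\int g\,d\mu$ can be estimated to error $\cO(ML^{3/2}T^{-\beta})$ in time $\tO(T)$, with failure probability at most $1/T$.
\end{proposition}

The estimator combines many coarse energy measurements with a few fine ones. Its analysis is given in Appendix~\ref{app:sample}.

\subsection{Probing outside the spectrum}

Recall that $G(x)=\int(x-\lambda)^{-1}d\mu(\lambda)$.

\begin{proposition}[Bound-state probe]\label{prop:bound}
Let $x$ be real with $1<|x|\le T$, and put $\eta=|x|-1$. Then $G(x)$ can be estimated to error $d=1/(T\eta^2)$ in time $\tO(T)$, with failure probability at most $1/T$.
\end{proposition}

\begin{proof}
We treat $x>1$. For $x<-1$, subtract the rank-one term below instead of adding it, and reverse all energy comparisons. Since $0<G(x)\le1/\eta$, the estimate $0$ suffices when $\eta\le1/T$. So assume $\eta>1/T$.

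For $g\ge d$, consider the accessible operator
\[
K_g=K+g^{-1}\ket\Phi\!\bra\Phi .
\]
A number $E>1$ is an eigenvalue of $K_g$ exactly when $G(E)=g$, and the eigenvector is then $(E-K)^{-1}\ket\Phi$. On $(1,\infty)$, the function $G$ decreases strictly to $0$ and satisfies
\[
|G'(E)|\le\frac{G(E)}{E-1}\le\frac1{(E-1)^2}.
\]
So there is at most one such eigenvalue, and we obtain two cases.
\begin{enumerate}[(i)]
\item If $G(x)\le g$, every eigenvalue of $K_g$ is at most $x$.
\item If $G(x)\ge g+d$, then $G(x+1/T)\ge g$. Hence $K_g$ has an eigenvalue $E\ge x+1/T$, and all its other eigenvalues are at most $1$. The squared overlap of the normalized eigenvector with $\ket\Phi$ is
\[
\frac{G(E)^2}{|G'(E)|}\ge g(E-1)\ge\frac1{T\eta}.
\]
\end{enumerate}

To distinguish the cases, repeatedly prepare $\ket\Phi$ and measure $K_g$ at resolution $\eta/3$. Stop at the first outcome above $1+\eta/2$. If none occurs in $\lceil CT\eta L\rceil$ trials, answer \textsf{LOW}. Otherwise measure the same register at resolution $1/(3T)$. Answer \textsf{HIGH} if the outcome exceeds $x+1/(2T)$, and \textsf{LOW} if it does not. Give each measurement failure probability $T^{-5}$. Then, except with probability $\cO(T^{-2})$, the test answers \textsf{LOW} in case (i) and \textsf{HIGH} in case (ii). Its evolution time is
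\[
\cO(T\eta L)\cdot\cO(L/\eta)+\cO(TL)=\cO(TL^2).
\]

For $g=jd$, the answer \textsf{HIGH} implies $G(x)>jd$, and \textsf{LOW} implies $G(x)<(j+1)d$. We may label $j=0$ as \textsf{HIGH} and $j=\lceil T\eta\rceil$ as \textsf{LOW} without testing. A binary search with $\cO(L)$ tests finds an index $j$ labelled \textsf{HIGH} such that $j+1$ is labelled \textsf{LOW}. Then $|G(x)-(j+1)d|<d$.
\end{proof}

\subsection{Stability of the interpolation}

Let $\mathcal G=\{s\in L^{-3}(\mathbb Z+\frac12):|s|\le L\}$. This grid has $\cO(L^4)$ points.

\begin{proposition}[Interpolating between the probes]\label{prop:stable}
Let $\sigma$ be the difference of two probability measures on $[-1,1]$, and let $M\ge4L$. Suppose that for all $s\in\mathcal G$,
\begin{equation}\label{eq:data}
|R_\sigma(s+i/L)|\le M\bigl(e^{|s|}/T\bigr)^{1/2},\qquad|R_\sigma(s+i\pi)|\le M\,e^{|s|}/T .
\end{equation}
Then for all $s\in\R$ and $b\in[1/L,\pi]$,
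\[
|R_\sigma(s+ib)|\le CM\min\{1,e^{|s|}/T\}^{\frac12+\frac b{2\pi}} .
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:sup}, $|R_\sigma|\le4L\le M$ for $1/L\le\Im u\le\pi$. This proves the claim for $|s|>L$. It also shows that~\eqref{eq:data} holds on the whole progression $L^{-3}(\mathbb Z+\frac12)$.

Fix $s_0$ with $|s_0|\le L$. Put $\varrho=e^{|s_0|}/T\in[1/T,1]$ and $g(u)=R_\sigma(u)e^{-(u-s_0)^2}$. By~\eqref{eq:sup}, $|g|\le CM$ for $1/(2L)\le\Im u\le3\pi/2$. Since $|s|\le|s_0|+|s-s_0|$, the bounds~\eqref{eq:data} give
\[
|g(s+i/L)|\le CM\varrho^{1/2},\qquad|g(s+i\pi)|\le CM\varrho
\]
on the progression. Apply Lemma~\ref{lem:grid} to each line, with $r=1/(2L)$ and $M_0/m\le T$. It extends both bounds to all real $s$, at the cost of a factor $2$. The three-lines theorem now yields $|g(s_0+ib)|\le CM\varrho^{\,a}$, where
\[
a=\frac12+\frac{b-1/L}{2(\pi-1/L)}\ge\frac12+\frac b{2\pi}-\frac1{2\pi L}.
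\]
Finally, $\varrho^{-1/L}\le e$ and $|R_\sigma(s_0+ib)|\le|g(s_0+ib)|$.
\end{proof}

\subsection{Putting everything together}

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{\textsc{ForwardSpectralEstimate}$(K,\Phi,\varphi,T)$}\label{alg:main}
\For{$s\in\mathcal G$}{
Estimate $R_\mu(s+i/L)$ to tolerance $L^4(e^{|s|}/T)^{1/2}$ using Proposition~\ref{prop:sample}\;
Estimate $R_\mu(s+i\pi)$ to tolerance $e^{|s|}/T$ using Proposition~\ref{prop:bound}\;
}
Choose a probability measure $\mu'$ on $[-1,1]$ that matches all estimates within their tolerances (return $0$ if there is none)\;
\Return $\int\varphi\,d\mu'$
\end{algorithm}

The following statement contains Theorem~\ref{thm:main}(a).

\begin{theorem}[Main estimation algorithm]\label{thm:upper}
If $\varphi\in\cA_\beta$, then $\int\varphi\,d\mu$ can be estimated to error $\tO(T^{-\beta})$ in time $\tO(T)$, with failure probability $\tO(1/T)$. The constants depend only on $\varphi$ and $\beta$.
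\end{theorem}

\begin{proof}
For $\beta\le\frac12$, use Proposition~\ref{prop:sample}. For $\beta>\frac12$, run Algorithm~\ref{alg:main}.

\medskip\noindent\textit{The tolerances are met.}
By~\eqref{eq:sup} and~\eqref{eq:lip}, the function $R(s+i/L,\cdot)$ is bounded by $2L$ and has Lipschitz constant $\cO(L^2e^{|s|})$. Its $\frac12$-H\"older constant is therefore $\cO(L^{3/2}e^{|s|/2})$, which gives the first tolerance.

The point $u=s+i\pi$ corresponds to $x=\coth(s/2)$, and $1<|x|\le1+4L^3\le T$ on the grid. By~\eqref{eq:kernel}, $R_\mu(u)=x+(1-x^2)G(x)$. Proposition~\ref{prop:bound} estimates this to error
\[
\frac{x^2-1}{T(|x|-1)^2}=\frac1T\cdot\frac{|x|+1}{|x|-1}=\frac{e^{|s|}}T .
\]
Thus, except with probability $\tO(1/T)$, the true measure $\mu$ matches all estimates. In that event $\mu'$ exists, and $\sigma=\mu-\mu'$ satisfies~\eqref{eq:data} with $M=2L^4$.

\medskip\noindent\textit{The output is accurate.}
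Let $\varphi_0$ be the affine function that agrees with $\varphi$ at $\pm1$. The measure $\sigma$ has total mass zero, and $\int\lambda\,d\sigma=-R_\sigma(i\pi)$. Proposition~\ref{prop:stable} therefore gives $|\int\varphi_0\,d\sigma|\le CM/T$.

Put $b=(2\beta-1)\pi$ and $f(u)=(\varphi-\varphi_0)(\tanh(u/2))$. H\"older continuity at $\pm1$ gives $|f(s+iy)|\le Ce^{-\beta|s|}$ for $|y|\le b$. The kernel~\eqref{eq:kernel} has residue $2$ at $u=v$, so
\[
(\varphi-\varphi_0)(\lambda)=\frac1{4\pi i}\left(\int_{\R-ib}-\int_{\R+ib}\right)f(u)R(u,\lambda)\,du .
\]
This also holds at $\lambda=\pm1$, where both sides vanish. Integrate against $\sigma$ and apply Proposition~\ref{prop:stable}, noting that $\frac12+\frac b{2\pi}=\beta$:
\[
\left|\int(\varphi-\varphi_0)\,d\sigma\right|\le CM\int_\R e^{-\beta|s|}\min\{1,e^{|s|}/T\}^\beta\,ds\le CML\,T^{-\beta}.\qedhere
\]
\end{proof}

\section{Necessity of the condition}

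\subsection{Positive circuits}

We first isolate the one feature of forward evolution that the lower bound uses.

\begin{definition}[Positive circuit]
A \emph{positive circuit} is a family of states
\[
\psi(\lambda)=U_m\,e^{-i\sum_j\lambda_jD_{j,m}}\,U_{m-1}\cdots U_1\,e^{-i\sum_j\lambda_jD_{j,1}}\,U_0\ket0,\qquad\lambda\in\R^N,
\]
where the $U_r$ are fixed unitaries and the $D_{j,r}$ are fixed diagonal matrices with nonnegative entries. Let $\psi_r(\lambda)$ be the state entering the $r$-th exponential, and put $q_j(\lambda)=\sum_r\langle\psi_r,D_{j,r}\psi_r\rangle$. The circuit has \emph{cost} $Q$ if $\sum_jq_j(\lambda)\le Q$ for all $\lambda\in\R^N$.
\end{definition}

Fix such a circuit and a projector $\Pi$. For a probability density $w$, let
\[
P(w)=\E_{\lambda\sim w^{\otimes N}}\|\Pi\psi(\lambda)\|^2
\]
be the acceptance probability.

The state $\psi(\lambda)$ is a finite sum of fixed vectors times exponentials $e^{-i\sum_jt_j\lambda_j}$ with all $t_j\ge0$. For $J\subseteq[N]$, let $\psi^J(\lambda)$ be the result of substituting $\lambda_j=-i$ for all $j\in J$. Let $\gamma(x)=1/(\pi(1+x^2))$ be the Cauchy density. Since $\int e^{-itx}\gamma(x)\,dx=e^{-t}$ for $t\ge0$,
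\begin{equation}\label{eq:lloyd}
\psi^J(\lambda)=\int\psi(\lambda)\prod_{j\in J}\gamma(\lambda_j)\,d\lambda_j .
\end{equation}

\begin{lemma}[Absorption]\label{lem:absorb}
Let $\lambda\in\R^N$ satisfy $|\lambda_j|\le1$ for $j\in J$, and put $q_J=\sum_{j\in J}q_j(\lambda)$. Then
\[
1-\|\psi^J(\lambda)\|^2\le4q_J,\qquad|1-\langle\psi(\lambda),\psi^J(\lambda)\rangle|\le2q_J .
\]
\end{lemma}

\begin{proof}
Run both circuits in parallel, treating each exponential as an evolution of unit duration. The unitaries $U_r$ preserve norms and inner products. During the $r$-th exponential,
\[
\frac d{dt}\|\psi^J\|^2=-2\sum_{j\in J}\langle\psi^J,D_{j,r}\psi^J\rangle,\qquad
\frac d{dt}\langle\psi,\psi^J\rangle=\sum_{j\in J}(i\lambda_j-1)\langle\psi,D_{j,r}\psi^J\rangle,
\]
while $\langle\psi,D_{j,r}\psi\rangle$ is constant. Let $\alpha=1-\|\psi^J\|^2$ at the end of the circuit. Since $D_{j,r}\succeq0$, we may apply Cauchy--Schwarz over $j$, $r$ and $t$:
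\[
|1-\langle\psi,\psi^J\rangle|\le\sqrt2\,\sqrt{q_J}\,\sqrt{\alpha/2}=\sqrt{q_J\alpha}.
\]
The left side is at least $1-\sqrt{1-\alpha}\ge\alpha/2$. Hence $\alpha\le4q_J$, and the second bound follows.
\end{proof}

\begin{lemma}[A small Cauchy background is invisible]\label{lem:cauchy}
Let $\mu$ be a probability density supported on $[-1,1]$, and let $\delta\in[0,1]$. Then
\[
|P((1-\delta)\mu+\delta\gamma)-P(\mu)|\le2\sqrt{\delta Q}.
\]
\end{lemma}

\begin{proof}
Draw $\lambda\sim\mu^{\otimes N}$. Include each index in $J$ independently with probability $\delta$, and obtain $\lambda'$ by resampling the coordinates in $J$ from $\gamma$. By~\eqref{eq:lloyd} and Lemma~\ref{lem:absorb},
\[
\E\|\psi(\lambda')-\psi(\lambda)\|^2=2-2\Re\E\langle\psi(\lambda),\psi^J(\lambda)\rangle\le4\,\E q_J\le4\delta Q .
\]
The acceptance probabilities of two unit vectors differ by at most their distance.
\end{proof}

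\subsection{Holomorphic perturbations}

The next proposition is the core of the lower bound.

\begin{proposition}[Sensitivity to holomorphic perturbations]\label{prop:score}
Let $w>0$ be a probability density on $\R$ with $\int_{-1}^1w\ge\frac12$. Let $F\in L^1(\R)$ satisfy
\[
\int F(x)e^{-itx}\,dx=0\quad\text{for all }t\ge0,\qquad\text{and}\qquad|F|^2\le\Gamma\,w\,\gamma .
\]
Then every positive circuit of cost $Q$ satisfies
\[
\left|\frac d{d\vartheta}\Big|_{\vartheta=0}P(w+\vartheta\Re F)\right|\le\sqrt{8\Gamma Q}.
\]
\end{proposition}

\begin{proof}
Put $a=F/w\in L^2(w)$ and $a_j=a(\lambda_j)$. We work in the space of vector-valued functions that are square-integrable for $w^{\otimes N}$, with inner product $\langle\cdot,\cdot\rangle_w$ and norm $\|\cdot\|_w$. The function $P(w+\vartheta\Re F)$ is a polynomial in $\vartheta$. Its derivative at $0$ is the real part of
\[
\E\Bigl[\|\Pi\psi\|^2\sum_ja_j\Bigr]=\Bigl\langle\sum_j\bar a_j\psi,\ \Pi\psi\Bigr\rangle_w .
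\]

Let $\mathcal V\subseteq L^2(w)$ be the closed span of the functions $e^{-itx}$ with $t\ge0$. The first hypothesis says that $\bar a\perp\mathcal V$; in particular, $\E a_j=0$. Let $\mathsf P_j$ be the orthogonal projection onto $\mathcal V$ in the variable $\lambda_j$, and let $\mathsf P=\prod_j\mathsf P_j$. These projections commute. Each of them fixes $\psi$ and $\Pi\psi$, and $\mathsf P_l$ fixes $\bar a_j\psi$ whenever $l\ne j$. The derivative is therefore bounded in absolute value by
\begin{equation}\label{eq:proj}
\Bigl\|\mathsf P\sum_j\bar a_j\psi\Bigr\|_w=\Bigl\|\sum_j\mathsf P_j(\bar a_j\psi)\Bigr\|_w .
\end{equation}

\medskip\noindent\textit{Cross terms.}
Let $j\ne l$. Since $\mathsf P_j$ fixes $\mathsf P_l(\bar a_l\psi)$, and $\mathsf P_l$ fixes $\bar a_j\psi$,
\[
\langle\mathsf P_j(\bar a_j\psi),\mathsf P_l(\bar a_l\psi)\rangle_w=\langle\bar a_j\psi,\mathsf P_l(\bar a_l\psi)\rangle_w=\langle\bar a_j\psi,\bar a_l\psi\rangle_w=\E[a_j\bar a_l]=0 .
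\]
The third equality uses $\|\psi(\lambda)\|=1$ for real $\lambda$.

\medskip\noindent\textit{Diagonal terms.}
The function $\psi^{\{j\}}$ does not depend on $\lambda_j$, so $\mathsf P_j(\bar a_j\psi^{\{j\}})=0$. Consequently,
\[
\|\mathsf P_j(\bar a_j\psi)\|_w^2\le\|\bar a_j(\psi-\psi^{\{j\}})\|_w^2\le\Gamma\,\E\int\|\psi-\psi^{\{j\}}\|^2\gamma(\lambda_j)\,d\lambda_j=\Gamma\,\E\alpha_j,
\]
where $\alpha_j=1-\|\psi^{\{j\}}\|^2$ and the last step is~\eqref{eq:lloyd}. Since $\alpha_j$ is independent of $\lambda_j$, Lemma~\ref{lem:absorb} gives
\[
\E\alpha_j\le2\,\E\bigl[\alpha_j\mathbf 1_{|\lambda_j|\le1}\bigr]\le8\,\E q_j .
\]
Summing over $j$ bounds the square of~\eqref{eq:proj} by $8\Gamma Q$.
\end{proof}

\subsection{The hard instances}

Let $M=2^m$, and let $h\in\R^M$ have zero sum. We realize $h$ as a Hamiltonian $H_h=\sum_jh_jp_j$ in two ways.
\begin{itemize}
\item For $\err_{\rm tr}$, take $m$ qubits, $p_j=\ket j\!\bra j$ and $\rho=I/M$.
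\item For $\err_{\rm Is}$, take $M$ qubits. Index both the qubits and the entries of $h$ by $\mathbb F_2^m$, and put
\[
p_j=\Bigl(\frac1M\sum_{y}(-1)^{j\cdot y}Z_y\Bigr)^2 .
\]
The Hadamard codewords $\ket{c_l}=\bigotimes_y\ket{l\cdot y}$ satisfy $p_j\ket{c_l}=\delta_{jl}\ket{c_l}$. Let $\rho$ be their uniform superposition, which is a stabilizer state.
\end{itemize}
In both cases the $p_j$ are diagonal and positive semidefinite, with $\sum_jp_j=I$ and $\tau(p_j)=1/M$. Hence $H_h$ is traceless, and
\begin{equation}\label{eq:embed}
\|H_h\|_\op\le\|h\|_\infty,\qquad\Tr(\rho\,\varphi(H_h))=\frac1M\sum_j\varphi(h_j)\quad\text{if }\|h\|_\infty\le1 .
\end{equation}
In the second case, $H_h$ consists only of $ZZ$ terms. Below, $\err_*$ denotes either $\err_{\rm tr}$ or $\err_{\rm Is}$, with controlled forward queries allowed.

\begin{proposition}[Fourier lower bound]\label{prop:fourier}
Let $\ell>0$ and $[a-\ell,a+\ell]\subseteq[-1,1]$. Define
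\begin{gather*}
f(v)=\varphi\bigl(a+\ell\tanh(v/2)\bigr)-\varphi(a),\qquad W(v)=\cosh(v/2)\,e^{-v^2},\\
\mathcal F(\xi)=\int_\R f(v)W(v)e^{i\xi v}\,dv .
\end{gather*}
Suppose that $S=\ell T\ge1$, and put $\omega=2\pi+\frac1{2\pi}\log S$. Then, with universal constants,
\[
\err_*(\varphi,T)\ge c\,S^{-1/2}\,|\mathcal F(\pm\omega)|-C\,S^{-3/2}\,\|f\|_\infty .
\]
\end{proposition}

\begin{proof}
\textit{Protocols are positive circuits.}
Let $N$ be a power of $2$ and $M=2N$. For $\lambda\in\R^N$, put $\bar h=a+\frac\ell N\sum_j\lambda_j$ and
\[
h=(a+\ell\lambda_1,\dots,a+\ell\lambda_N,-\bar h,\dots,-\bar h).
\]
Then $H_h$ is a valid input whenever $\lambda\in[-1,1]^N$. Moreover, $H_h+\bar hI=B+\sum_j\lambda_jD_j$, where $B$ is a fixed diagonal matrix and
\[
D_j=\ell\Bigl(p_j+\frac1N\sum_{l\le N}p_l\Bigr)\succeq0,\qquad\sum_jD_j\preceq2\ell I .
\]
The same two inequalities hold for the coefficients of $H_h\otimes\ket1\!\bra1+\bar hI$.

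Take any protocol of time $T$, and purify it by keeping all outcomes in a history register. Adding $\bar hI$ to the generator of each query multiplies each history by a phase, so it does not affect the output distribution. The result is a positive circuit. For every $\lambda\in\R^N$, the sum $\sum_jq_j(\lambda)$ is at most $2\ell$ times the expected evolution time. So the circuit has cost $Q=2S$.

\medskip\noindent\textit{A wave packet.}
Let $\kappa=\frac1{2\pi}\log S$ and $\chi\in\R$. For $\Im z\le0$ and $z\neq\pm1$, take the branch of $u(z)$ with $-\pi\le\Im u\le0$. Put $\zeta=u(z)+i\pi$ and
\[
F(z)=-\frac{2i\,e^{-\pi^2}}S\;u'(z)\,\sinh(\zeta/2)\,e^{-\zeta^2}\cos(\kappa\zeta+\chi).
\]
We have $|u'(z)\sinh(\zeta/2)|=2|1-z^2|^{-3/2}$, and the Gaussian factor forces $F\to0$ at $\pm1$. So $F$ is holomorphic in the lower half-plane, continuous up to the boundary, and $\cO(|z|^{-3})$ at infinity. By Cauchy's theorem,
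\begin{equation}\label{eq:vanish}
\int_\R F(x)e^{-itx}\,dx=0\quad(t\ge0),\qquad\int_\R xF(x)\,dx=0 .
\end{equation}
For real $x$ with $|x|>1$, both $\zeta$ and $u'$ are real. Therefore
\begin{equation}\label{eq:outside}
\Re F(x)=0,\qquad|F(x)|\le CS^{-1}|x|^{-3}.
\end{equation}
For $x=\tanh(v/2)\in(-1,1)$, substituting $\zeta=v+i\pi$ gives
\begin{equation}\label{eq:inside}
F(x)=u'(x)\,W(v)\Bigl[S^{-1/2}e^{-i(\omega v+\chi)}+S^{-3/2}e^{i((\omega-4\pi)v+\chi)}\Bigr].
\end{equation}
Since $u'(x)=2\cosh^2(v/2)$, we have $|F|\le CS^{-1/2}$ on the interval.

\medskip\noindent\textit{Two indistinguishable spectra.}
Let $\mu_\vartheta=\frac12\mathbf 1_{[-1,1]}+\vartheta\Re F$ for $0\le\vartheta\le\vartheta_0$, where $\vartheta_0$ is a small universal constant. By~\eqref{eq:vanish}--\eqref{eq:inside}, $\mu_\vartheta$ is a probability density supported on $[-1,1]$. It has mean zero and is at least $\frac14$ on the interval.

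Put $\delta=10^{-4}/S$ and $w_\vartheta=(1-\delta)\mu_\vartheta+\delta\gamma$. For any acceptance projector, Lemma~\ref{lem:cauchy} gives $|P(w_\vartheta)-P(\mu_\vartheta)|\le\frac1{30}$. We have $w_\vartheta\gamma\ge c$ on the interval and $w_\vartheta\gamma\ge cS^{-1}x^{-4}$ off it. Hence
\[
|F|^2\le\frac CS\,w_\vartheta\,\gamma\quad\text{on all of }\R .
\]
Proposition~\ref{prop:score} with $Q=2S$ now bounds $|\frac d{d\vartheta}P(w_\vartheta)|$ by a universal constant. For $\vartheta_0$ small enough, we conclude that
\begin{equation}\label{eq:indist}
|P(\mu_{\vartheta_0})-P(\mu_0)|\le\tfrac1{10}
\end{equation}
for every $N$ and every acceptance rule.

\medskip\noindent\textit{Their values differ.}
Let $\lambda\sim\mu_\vartheta^{\otimes N}$ and $N\to\infty$. By~\eqref{eq:embed} and the law of large numbers, $\Tr(\rho\,\varphi(H_h))$ converges in probability to
\[
\frac12\int\varphi(a+\ell x)\,\mu_\vartheta(x)\,dx+\frac12\varphi(-a).
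\]
Let $g$ be the distance between the limits for $\vartheta=0$ and $\vartheta=\vartheta_0$. By~\eqref{eq:inside} and $\int\Re F=0$,
\[
g\ge\frac{\vartheta_0}2\,S^{-1/2}\left|\int f(v)W(v)\cos(\omega v+\chi)\,dv\right|-CS^{-3/2}\|f\|_\infty .
\]
Suppose that $\err_*(\varphi,T)<g/2$. Choosing the limit nearer to the estimate would then identify $\vartheta$ with probability at least $\frac23-o(1)$ in both cases, contradicting~\eqref{eq:indist}. So $\err_*(\varphi,T)\ge g/2$. Combining $\chi=0$ and $\chi=\pi/2$ proves the claim.
\end{proof}

\subsection{From precision to analytic continuation}

\begin{lemma}[Precision forces H\"older continuity]\label{lem:holder}
If $\err_*(\varphi,T)=\cO(T^{-\beta})$ with $\beta\in(0,1)$, then $\varphi$ is $\beta$-H\"older on $[-1,1]$. This remains true if inverse evolution is allowed.
\end{lemma}

\begin{proof}
Let $r>0$ be small and $x,y\in[-1,1-r]$. Put $m=(x+y+r)/2$, and consider $h=(x+r,y,-m,-m)$ and $h'=(x,y+r,-m,-m)$. By~\eqref{eq:embed}, $\|H_h-H_{h'}\|_\op\le r$. For $T=1/(10r)$, the output distributions on these two inputs are therefore within $\frac1{10}$ in total variation. So the two target values differ by at most $2\err_*(\varphi,T)$, which gives
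\[
\bigl|(\varphi(x+r)-\varphi(x))-(\varphi(y+r)-\varphi(y))\bigr|\le Cr^\beta .
\]
Average over $y\in[-1,1-r]$. The average of $\varphi(y+r)-\varphi(y)$ is $\cO(r\|\varphi\|_\infty)$, and the claim follows.
\end{proof}

\begin{lemma}[Regularity at the vertices]\label{lem:corner}
Let $\beta\in(\frac12,1)$ and let $\varphi$ be continuous. Suppose that for every $[a-\ell,a+\ell]\subseteq[-1,1]$, the function $x\mapsto\varphi(a+\ell x)-\varphi(a)$ extends holomorphically to the interior of $\Omega_\beta$. Suppose also that on each compact subset of the interior, these extensions are $\cO(\ell^\beta)$ uniformly in $a$ and $\ell$. Then $\varphi\in\cA_{\beta'}$ for every $\beta'<\beta$.
\end{lemma}

This follows from Cauchy's estimate at each scale near $\pm1$; the details are in Appendix~\ref{app:corner}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $\beta\le\frac12$, Lemma~\ref{lem:holder} suffices. Let $\beta>\frac12$ and $b=(2\beta-1)\pi$. Fix a subinterval, and use the notation of Proposition~\ref{prop:fourier}. All constants below are independent of $a$ and $\ell$.

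By Lemma~\ref{lem:holder}, $\|f\|_\infty\le C\ell^\beta$. For $|\xi|\ge2\pi$, apply Proposition~\ref{prop:fourier} with $S=e^{2\pi(|\xi|-2\pi)}$ and $T=S/\ell$:
\[
|\mathcal F(\xi)|\le CS^{1/2}(S/\ell)^{-\beta}+CS^{-1}\ell^\beta\le C\ell^\beta e^{-b|\xi|}.
\]
For $|\xi|<2\pi$, the same bound follows from the bound on $\|f\|_\infty$. By Fourier inversion, $fW$ extends holomorphically to $|\Im v|<b$ and is $\cO(\ell^\beta)$ on compact subsets. The entire function $W$ has no zeros in $|\Im v|<\pi$, so the same holds for $f$. This strip corresponds to the interior of $\Omega_\beta$, and Lemma~\ref{lem:corner} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:green}]
By conjugation, we may assume $\Im z>0$. Let $u_0=u(z)$ and $b=\Im u_0=\pi-\theta(z)$, so that $\frac12+\frac b{2\pi}=1/\alpha$.

For the upper bound, run Algorithm~\ref{alg:main} with $\varphi(x)=1/(z-x)$. By~\eqref{eq:kernel}, its error is $|R_\sigma(u_0)|/|1-z^2|$. By Proposition~\ref{prop:stable}, this is $\tO(T^{-1/\alpha})$.

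For the lower bound, take $a=0$ and $\ell=1$ in Proposition~\ref{prop:fourier}. In the strip $0\le\Im v\le\pi$, the function $f(v)=(z-\tanh(v/2))^{-1}-z^{-1}$ has one simple pole, at $u_0$, and is bounded away from that pole. Also $W(u_0)\ne0$. Shifting the contour to $\Im v=\pi$ gives $|\mathcal F(\omega)|=c_ze^{-b\omega}+\cO(e^{-\pi\omega})$ with $c_z>0$. Hence $\err_*(\varphi,T)=\Omega(T^{-1/2-b/2\pi})=\Omega(T^{-1/\alpha})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ends}]
An entire function lies in every $\cA_\beta$, and a function in $\cA_\beta$ with $\beta>\frac12$ is analytic on $(-1,1)$. So (a) and (b) follow from Theorem~\ref{thm:main}.

For the upper bounds in (c), apply Theorem~\ref{thm:upper} to $K=(H-H_0)/2$ and $\varphi(x)=|x|^p$. This function always lies in $\cA_{1/2}$, and it is a polynomial when $p$ is an even integer.

For the lower bound, take $a=0$ and $\ell=1$. Then $f(v)W(v)=|v|^pq(v)$, where $q$ is a Schwartz function with $q(0)=2^{-p}$. The standard Fourier asymptotics for an algebraic singularity~\cite{Lig58} give
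\[
\mathcal F(\omega)=\bigl(-2^{1-p}\,\Gamma(p+1)\sin(\pi p/2)+o(1)\bigr)\,\omega^{-1-p}.
\]
If $p$ is not an even integer, Proposition~\ref{prop:fourier} yields $\err_{\rm tr}(\varphi,T)=\Omega(T^{-1/2}(\log T)^{-1-p})$.
\end{proof}

\begin{remark}[Comparison with time reversal]\label{rem:inverse}
With inverse evolution, each empirical mean in Appendix~\ref{app:sample} can be replaced by amplitude estimation~\cite{BHMT02}. Using $\tO(T/2^j)$ calls at level $j$ gives error $\cO(M2^{j(1-\beta)}/T)=\cO(MT^{-\beta})$ for every $\beta\le1$. So every $\beta$-H\"older function is estimated to error $\tO(T^{-\beta})$. Lemma~\ref{lem:holder} gives the converse for $\beta<1$.
\end{remark}

\section{Spectral estimation for constant-local Hamiltonians}\label{sec:local}

We first extend Theorem~\ref{thm:upper} from powers of one operator to products interleaved with known unitaries.

\begin{lemma}[Estimating words]\label{lem:word}
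Fix $j\ge1$ and $\nu>0$. Let $H'$ be a known Hermitian operator with $\|H'\|_\op\le1$, and put $\Delta=H-H'$. Let $V_0,\dots,V_j$ be known unitaries and $\ket\Phi$ a known unit vector, all on system and ancillas. Then $\bra\Phi V_0\Delta V_1\cdots\Delta V_j\ket\Phi$ can be estimated to error $\eps$ in time $\cO(\eps^{-1-\nu})$, with failure probability $o(1)$ as $\eps\to0$. The constants depend only on $j$ and $\nu$.
\end{lemma}

\begin{proof}
Add a clock with levels $0,\dots,j+1$. For $A\subseteq[j]$, define
\[
K_A=\Delta\otimes\sum_{l\in A}\ket l\!\bra l+\sum_{l=0}^j\bigl(V_l\otimes\ket l\!\bra{l+1}+V_l^\dagger\otimes\ket{l+1}\!\bra l\bigr).
\]
Then $K_A/4$ is accessible and has norm at most $1$. We claim that
\[
\bra\Phi V_0\Delta V_1\cdots\Delta V_j\ket\Phi=\sum_{A\subseteq[j]}(-1)^{j-|A|}\bra{\Phi,0}K_A^{2j+1}\ket{\Phi,j+1}.
\]
Each matrix element on the right is a sum over clock walks of length $2j+1$ from $j+1$ to $0$ that may pause at levels in $A$. Inclusion--exclusion keeps only the walks that pause at every level of $[j]$. At least $j+1$ moves are needed, so exactly one walk survives, and it contributes the left side.

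By polarization, each matrix element is a linear combination of four expectation values of $K_A^{2j+1}$ in known states. Apply Theorem~\ref{thm:upper} to each, with $\varphi(x)=x^{2j+1}$ and $1/(1+\nu)<\beta<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\textit{Coarse learning.}
Choose an integer $m=m(k)\ge2$ so large that Lemma~\ref{lem:learn} with $\delta=\eps^{1/m}$ takes time $\cO(1/\eps)$. Project its output, in Frobenius norm, onto the closed convex set of traceless $k$-local Hamiltonians of operator norm at most $1$. Call the result $H'$. The projection does not increase the distance to $H$. So with probability at least $0.9$, the $k$-local operator $\Delta=H-H'$ satisfies $\|\Delta\|_F\le\delta$. By Lemma~\ref{lem:hyper},
\begin{equation}\label{eq:small}
\|\Delta\|_m^m\le(m-1)^{km/2}\,\eps .
\end{equation}

\medskip\noindent\textit{Expansion.}
Extend $\varphi$ to a smooth compactly supported function on $\R$, and write $\varphi(x)=\int\widehat\varphi(t)e^{itx}dt$ with $\widehat\varphi$ Schwartz. Let $\Sigma_j$ be the simplex of nonnegative $(a_0,\dots,a_j)$ with sum $1$, which has volume $1/j!$. Iterating Duhamel's formula gives
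\[
\tau(\varphi(H))=\tau(\varphi(H'))+\sum_{j=1}^{m-1}X_j+Y,
\]
where
\[
X_j=\int_\R\widehat\varphi(t)(it)^j\int_{\Sigma_j}\tau\bigl(e^{ia_0tH'}\Delta\,e^{ia_1tH'}\cdots\Delta\,e^{ia_jtH'}\bigr)\,da\,dt .
\]
The remainder $Y$ has the form of $X_m$, with $H$ in place of $H'$ in the last exponential. By H\"older's inequality for Schatten norms and~\eqref{eq:small},
\[
|Y|\le\frac{\|\Delta\|_m^m}{m!}\int|t|^m|\widehat\varphi(t)|\,dt=\cO(\eps).
\]

\medskip\noindent\textit{Estimating the terms.}
The value $\tau(\varphi(H'))$ is known. For each $j$, truncate the $t$-integral and take a Riemann sum. This approximates $X_j$ to within $\eps$, uniformly over $\|\Delta\|_\op\le2$, by a finite sum
\[
Z\sum_r\pi_r\,\tau(U_{r,0}\Delta U_{r,1}\cdots\Delta U_{r,j}).
\]
Here $(\pi_r)$ is a probability vector, the $U_{r,l}$ are known unitaries with phases absorbed into $U_{r,0}$, and $Z\ge0$ is bounded in terms of $\varphi$ and $j$. Put $V_l=\sum_rU_{r,l}\otimes\ket r\!\bra r$. Let $\ket\Phi$ be the tensor product of a maximally entangled state with $\sum_r\sqrt{\pi_r}\ket r$. The sum then equals $Z\bra\Phi V_0\Delta\cdots\Delta V_j\ket\Phi$, which Lemma~\ref{lem:word} estimates.

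The total error is $\cO(\eps)$, the total time is $\cO(\eps^{-1-\nu})$, and the success probability is at least $0.9-o(1)$. Rescaling $\eps$ by a constant finishes the proof.
\end{proof}

\begin{thebibliography}{DNSM19}
\addcontentsline{toc}{section}{References}

\bibitem[ACC+26]{ACC26} R.~R. Allen, M.~C. Caro, Y.~Chen, T.~Gur, and A.~Lowe. The power of time reversal in Hamiltonian property testing. arXiv:2610.04996, 2026.

\bibitem[ADE24]{ADE24} S.~Arunachalam, A.~Dutt, and F.~Escudero Guti\'errez. Testing and learning structured quantum Hamiltonians. arXiv:2411.00082, 2024.

\bibitem[BCE+26]{BCE26} A.~Bluhm, M.~C. Caro, F.~Escudero Guti\'errez, J.~Lee, A.~Oufkir, C.~Rouz\'e, and M.~Shin. Certifying and learning local quantum Hamiltonians. arXiv:2603.29809, 2026.

\bibitem[BHMT02]{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.}, 305:53--74, 2002.

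\bibitem[CEMM98]{CEMM98} R.~Cleve, A.~Ekert, C.~Macchiavello, and M.~Mosca. Quantum algorithms revisited. \emph{Proc. R. Soc. Lond. A}, 454:339--354, 1998.

\bibitem[CG04]{CG04} A.~M. Childs and J.~Goldstone. Spatial search by quantum walk. \emph{Phys. Rev. A}, 70:022314, 2004.

\bibitem[DNSM19]{DNSM19} Q.~Dong, S.~Nakayama, A.~Soeda, and M.~Murao. Controlled quantum operations and combs, and their applications to universal controllization of divisible unitary operations. arXiv:1911.01645, 2019.

\bibitem[ELZ26]{ELZ26} F.~Escudero Guti\'errez, J.~Lee, and S.~Zur. Hamiltonian locality testing and certification do not achieve the Heisenberg limit. arXiv:2610.03205, 2026.

\bibitem[Esc24]{Esc24} F.~Escudero Guti\'errez. Simple algorithms to test and learn local Hamiltonians. arXiv:2404.06282, 2024.

\bibitem[FG98]{FG98} E.~Farhi and S.~Gutmann. Analog analogue of a digital quantum computation. \emph{Phys. Rev. A}, 57:2403, 1998.

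\bibitem[Gil08]{Gil08} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56:607--617, 2008.

\bibitem[GJW+25]{GJW25} M.~Gao, Z.~Ji, Q.~Wang, W.~Yu, and Q.~Zhao. Quantum Hamiltonian certification. arXiv:2505.13217, 2025.

\bibitem[HTFS23]{HTFS23} H.-Y. Huang, Y.~Tong, D.~Fang, and Y.~Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. \emph{Phys. Rev. Lett.}, 130:200403, 2023.

\bibitem[Lig58]{Lig58} M.~J. Lighthill. \emph{An Introduction to Fourier Analysis and Generalised Functions}. Cambridge University Press, 1958.

\bibitem[Llo69]{Llo69} P.~Lloyd. Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: non-existence of localized states. \emph{J. Phys. C}, 2:1717, 1969.

\bibitem[LS25]{LS25} J.~Lee and M.~Shin. Optimal certification of constant-local Hamiltonians. arXiv preprint, December 2025.

\bibitem[MO10]{MO10} A.~Montanaro and T.~J. Osborne. Quantum Boolean functions. \emph{Chicago J. Theoret. Comput. Sci.}, 2010.

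\bibitem[ShT26]{ShT26} M.~Shin and Y.~Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596, 2026.

\bibitem[ST25]{ST25} S.~D. Sinha and Y.~Tong. Improved Hamiltonian learning and sparsity testing through Bell sampling. arXiv preprint, 2025.

\bibitem[Tre20]{Tre20} L.~N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numer. Math.}, 60:901--915, 2020.

\bibitem[TW25]{TW25} E.~Tang and J.~Wright. Amplitude amplification and estimation require inverses. arXiv:2507.23787, 2025.

\bibitem[WCC26]{WCC26} E.~Wang, J.~Carolan, and A.~M. Childs. On state distinguishing without inverse queries. arXiv:2610.05389, 2026.

\end{thebibliography}

\appendix
\section{Deferred proofs}

\subsection{Proof of Proposition~\ref{prop:sample} (Sampling probe)}\label{app:sample}

\begin{proof}
Let $J=\lfloor\log_2T\rfloor$ and $E_0=0$. For $1\le j\le J$, let $E_j$ be the outcome of measuring $K$ on $\ket\Phi$ at resolution $2^{-j}$ with failure probability $T^{-3}$, clipped to $[-1,1]$. Obtain $E_{j-1}$ and $E_j$ from the same copy of $\ket\Phi$, and put $Y_j=g(E_j)-g(E_{j-1})$.

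By Lemma~\ref{lem:energy}, the distribution of $E_j$ is not affected by a preceding measurement. Hence
\[
g(0)+\sum_{j=1}^J\E Y_j=\E\,g(E_J)=\int g\,d\mu+\cO(MT^{-\beta}).
\]
Except with probability $2T^{-3}$, we have $|Y_j|\le M(3\cdot2^{-j})^\beta$. Replace $Y_j$ by $0$ whenever this bound fails. This changes its mean by $\cO(MT^{-3})$.

Now average $\lceil T/2^j\rceil$ independent copies of $Y_j$, which takes time $\cO(TL)$. By Hoeffding's inequality for the real and imaginary parts, with probability at least $1-T^{-2}$ the error is
\[
\cO\Bigl(M2^{-j\beta}\sqrt{L\,2^j/T}\Bigr)=\cO\bigl(M\sqrt L\,T^{-\beta}\bigr),
\]
since $\beta\le\frac12$ and $2^j\le T$. Summing over the $J=\cO(L)$ levels proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:corner} (Regularity at the vertices)}\label{app:corner}

\begin{proof}
The classes $\cA_{\beta'}$ are nested, so we may assume $\frac12<\beta'<\beta$. Taking $a=0$ and $\ell=1$ extends $\varphi$ holomorphically to the interior of $\Omega_\beta$, which contains $\Omega_{\beta'}\setminus\{\pm1\}$. By compactness and symmetry, it remains to prove H\"older continuity on $\Omega_{\beta'}$ near $1$.

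Fix $b''$ with $(2\beta'-1)\pi<b''<(2\beta-1)\pi$. Recall that $\Im u(z)=\arg(1+z)-\arg(1-z)$. So for small $r_0>0$, the truncated sector
\[
\Sigma=\{1-re^{iy}:0<r\le r_0,\ |y|\le b''\}
\]
lies in the interior of $\Omega_\beta$ and contains every point of $\Omega_{\beta'}\setminus\{1\}$ within distance $r_0$ of $1$.

Given $z\in\Sigma$, put $\ell=|1-z|/r_0$ and $a=1-\ell$. The map $x\mapsto a+\ell x$ sends $\Sigma$ into itself. By the identity theorem, $\varphi(a+\ell x)-\varphi(a)$ agrees on $\Sigma$ with the extension in the hypothesis. The point $z$ is the image of a point on the outer arc $r=r_0$, which is a fixed compact subset of the interior of $\Omega_\beta$. Cauchy's estimate gives $\ell|\varphi'(z)|\le C\ell^\beta$, that is,
\[
|\varphi'(z)|\le C|1-z|^{\beta-1}\qquad(z\in\Sigma).
\]

Use the coordinate $w=(1-z)/(1+z)$, which is bi-Lipschitz near $z=1$. In this coordinate, $\Omega_{\beta'}$ is the sector $|\arg w|\le(2\beta'-1)\pi<\pi$. Take $w_j=r_je^{iy_j}$ in the sector, for $j=1,2$, with $0<r_1\le r_2$ small. Join them by an arc of radius $r_1$ followed by a radial segment. Integrating the derivative bound shows that the values of $\varphi$ differ by at most
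\[
C\bigl(r_1^\beta|y_1-y_2|+r_2^\beta-r_1^\beta\bigr)\le C|w_1-w_2|^\beta .
\]
So the extension is $\beta$-H\"older near $1$. Its limit at $1$ is $\varphi(1)$, as one sees by approaching along the interval.
\end{proof}

\end{document}
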